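# Alternating Directions like Methods for Structured Variational Inequalities That Are Monotone Only on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical theory of the alternating direction method (ADM) for linearly constrained structured variational inequalities requires each of the two operators to be monotone. We assume only that the operator is Lipschitz continuous and monotone on the feasible set. The proximal ADM and its simplified versions can then diverge, with or without a contraction step. We keep the simplified ADM step and combine its outputs by a new recursive update form. Suppose that the problem is solvable and that its constraints satisfy a linear error bound with known condition number $\chi$. The resulting method attains a KKT error $O(1/N)$ with $2N$ operator evaluations and $O(\chi N\log^{3/2}N)$ matrix-vector products and projections onto the simple sets. It never projects onto the feasible set. Among linear span methods, the first count is optimal up to a constant and the second up to the logarithmic factor. If the simple sets are compact, the bound on evaluations holds without any constraint qualification.

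**Keywords:** alternating direction method, structured variational inequality, non-monotone splitting, contraction method, complexity

## 1 Introduction

Many equilibrium models couple two groups of variables through a linear constraint. They lead to the variational inequality (VI)

$$u^*\in\mathcal D,\qquad (u-u^*)^T\Phi(u^*)\ge0,\quad\forall\,u\in\mathcal D,\tag{1.1}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\quad \Phi(u)=\begin{pmatrix}f(x)\\g(y)\end{pmatrix},\quad \mathcal U=\mathcal X\times\mathcal Y,\quad K=(A,B),\quad\mathcal D=\{u\in\mathcal U\mid Ku=b\}.\tag{1.2}$$

The closed convex sets $\mathcal X$ and $\mathcal Y$ admit cheap projections, while $\mathcal D$ does not. The alternating direction method (ADM) [6, 8] attaches a multiplier $\lambda\in\Re^m$ to the constraint and treats $x$, $y$ and $\lambda$ in turn. He [7] studied a proximal ADM-scheme and three simplified versions of it, together with direct, combinative and $G$-norm contractive update forms. The simplest version, which goes back to [9], uses only operator values, matrix-vector products and projections onto $\mathcal X$ and $\mathcal Y$.

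That theory assumes that $f$ is monotone on $\mathcal X$ and $g$ is monotone on $\mathcal Y$. Problem (1.1), however, involves $\Phi$ only on $\mathcal D$, and a model may be monotone only there. For the constraint $x=y$, monotonicity on $\mathcal D$ says that $f+g$ is monotone, with no condition on the two terms. In a stable population game [10], monotonicity is required only between states with the prescribed total masses. The iterates of ADM are infeasible, so its analysis does not apply to such problems.

We work under the following assumptions.

**(A1)** $\Phi$ is $L$-Lipschitz on $\mathcal U$, with $L>0$, and $(u-u')^T(\Phi(u)-\Phi(u'))\ge0$ for all $u,u'\in\mathcal D$.

**(A2)** Problem (1.1) has a solution $u^*$.

**(A3)** For some $\kappa>0$ and $\varepsilon_0\ge0$,

$$\operatorname{dist}(u,\mathcal D)\le\kappa\|Ku-b\|+\varepsilon_0,\qquad\forall\,u\in\mathcal U.$$

We fix $a>0$ with $a\ge\max\{\|A\|,\|B\|\}$ and put $\chi=\kappa a$. By increasing $\kappa$ we may assume $\chi\ge1$. The method uses $L$, $a$ and $\kappa$.

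Assumption (A3) holds with $\varepsilon_0=0$ if $\mathcal U$ is a polyhedron [11]. It also does so if $\mathcal U$ is bounded and $K\mathcal U$ contains a relative ball of radius $\varrho$ around $b$. In that case $\kappa=\operatorname{diam}(\mathcal U)/\varrho$ works, as one sees by mixing $u$ with a point of $\mathcal U$ whose residual has the opposite direction and norm $\varrho$. For compact $\mathcal U$, every $\varepsilon_0>0$ admits some $\kappa$.

We measure accuracy by the KKT error

$$\operatorname{Err}(u,\lambda)=\operatorname{dist}\big(K^T\lambda-\Phi(u),\,N_{\mathcal U}(u)\big)+L\operatorname{dist}(u,\mathcal D),\qquad u\in\mathcal U,$$

where $N_{\mathcal U}$ is the normal cone. Let $R=\|u^0-u^*\|+\|\Phi(u^*)\|/L$. Our main result, Theorem 6.1, shows that under (A1)–(A3) with $\varepsilon_0=0$ one can reach $\operatorname{Err}\le17LR/N$ with $2N$ evaluations of $\Phi$ and $O(\chi N\log^{3/2}N)$ explicit ADM steps. Linear span methods need order $N$ evaluations and order $\chi N$ matrix-vector products for this accuracy, even when $f$ and $g$ are monotone. Thus monotonicity outside $\mathcal D$ is worth at most a logarithmic factor to these methods.

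Splitting with non-monotone terms has been studied under elicitable monotonicity [16], under monotonicity moduli with a nonnegative sum [5], and under semimonotonicity [1]. These hypotheses are quantitative inequalities that (A1) does not supply. Under (A1), the obvious remedy is an extragradient method with approximate projections onto $\mathcal D$. The standard estimate for an accelerated dual method charges $O(\varepsilon^{-1/2})$ operations per projection, hence $O(\varepsilon^{-3/2})$ in total for a gap $\varepsilon$. We know of no better earlier bound for general $\mathcal X$ and $\mathcal Y$. When both sets are whole spaces, the projections can be computed at a linear rate and this remedy loses only a logarithm, as in the consensus setting of [3]. Our improvement concerns the case of nontrivial $\mathcal X$ and $\mathcal Y$.

Several ingredients have precedents. Residuals of order $1/N$ for monotone problems are due to anchored methods [12, 14, 21]. Composition of optimal methods that use exact resolvents is studied in [19], and Lemma 2.4 is a form of that idea. Our inner loop follows the pattern of the dual Halpern method [20]. Regularization at several scales appears in [2, 4], and keeping an operator frozen during an inner loop is the principle of sliding [13]. The new part is the unbalanced recursion of Section 5, which absorbs the failure of monotonicity at every scale.

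Section 2 collects the basic inequalities, and Section 3 shows that the schemes of [7] can diverge under (A1). Sections 4 and 5 construct the prediction and the update form. Section 6 proves the complexity bounds, Section 7 gives the lower bounds, and Section 8 concludes. Throughout, we write

$$w=(u,\lambda),\qquad\mathcal W=\mathcal U\times\Re^m,\qquad\Pi w=(u,0).$$

## 2 Preliminaries

### 2.1 Consequences of monotonicity on the feasible set

For $w\in\mathcal W$, define the KKT operator

$$T(w)=\{(\Phi(u)+n-K^T\lambda,\;Ku-b)\mid n\in N_{\mathcal U}(u)\}.$$

**Lemma 2.1.** *Under (A1), all $u,u'\in\mathcal U$ satisfy*

$$(u-u')^T(\Phi(u)-\Phi(u'))\ge-2L\|u-u'\|\big(\operatorname{dist}(u,\mathcal D)+\operatorname{dist}(u',\mathcal D)\big).\tag{2.1}$$

*The same lower bound holds for $(w-w')^T(d-d')$ whenever $d\in T(w)$ and $d'\in T(w')$.*

**Proof.** Let $\bar u,\bar u'$ be the projections of $u,u'$ onto $\mathcal D$. The left side of (2.1) equals

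$$\begin{aligned}&[(u-\bar u)-(u'-\bar u')]^T(\Phi(u)-\Phi(u'))\\&\quad+(\bar u-\bar u')^T[(\Phi(u)-\Phi(\bar u))-(\Phi(u')-\Phi(\bar u'))]+(\bar u-\bar u')^T(\Phi(\bar u)-\Phi(\bar u')).\end{aligned}$$

The last term is nonnegative. Since $\|\bar u-\bar u'\|\le\|u-u'\|$, each of the other two is at least half of the right side of (2.1). For the second assertion, note that $N_{\mathcal U}$ is monotone and the terms containing $K$ cancel. □

**Lemma 2.2.** *Under (A1)–(A3), there is $w^*=(u^*,\lambda^*)$ with $\|\lambda^*\|\le\kappa\|\Phi(u^*)\|$ such that, for all $w\in\mathcal W$ and $d\in T(w)$,*

$$(w-w^*)^Td\ge-2L\|u-u^*\|\operatorname{dist}(u,\mathcal D)-\varepsilon_0\|\Phi(u^*)\|.\tag{2.2}$$

**Proof.** For $u\in\mathcal U$ with projection $\bar u$ onto $\mathcal D$,

$$(u-u^*)^T\Phi(u^*)\ge(u-\bar u)^T\Phi(u^*)\ge-\|\Phi(u^*)\|(\kappa\|Ku-b\|+\varepsilon_0).$$

Hence

$$\inf_{u\in\mathcal U}\ \max_{\|\lambda\|\le\kappa\|\Phi(u^*)\|}(u-u^*)^T(\Phi(u^*)-K^T\lambda)\ge-\varepsilon_0\|\Phi(u^*)\|.$$

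The function is affine in each variable and the ball is compact, so the two operations can be exchanged [18]. Let $\lambda^*$ attain the resulting maximum. For $d\in T(w)$,

$$(w-w^*)^Td\ge(u-u^*)^T(\Phi(u)-K^T\lambda^*)\ge(u-u^*)^T(\Phi(u)-\Phi(u^*))-\varepsilon_0\|\Phi(u^*)\|.$$

Now apply (2.1) with $u'=u^*$. □

### 2.2 Cuts and their composition

**Definition 2.3.** Let $S$ be a set-valued operator and $z$ a point. A pair $(w,d)$ with $d\in S(w)$ is a *cut of depth $t>0$* for $S$ at $z$ if

$$(z-w)^Td\ge t\|d\|^2.$$

If $S$ is monotone with a zero $w^*$, such a cut gives $(z-w^*)^Td\ge t\|d\|^2$. This is the inequality behind contraction methods, which move along $-d$ and start again. It also gives $\|d\|\le\|z-w^*\|/t$, so a deep cut certifies a small residual. We shall therefore build one deep cut from many shallow ones.

**Lemma 2.4.** *Let $t_1,t_2>0$, $t=t_1+t_2$ and $c=t_1/t$. For arbitrary vectors $z,w_1,w_2,d_1,d_2$, put*

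$$z'=(1-c)z+cw_1-2ct_2d_1,\qquad d_2'=d_2-cd_1.\tag{2.3}$$

*Then*

$$\begin{aligned}(z-w_2)^Td_2-t\|d_2\|^2={}&c\big[(z-w_1)^Td_1-t_1\|d_1\|^2\big]+\frac1{1-c}\big[(z'-w_2)^Td_2'-t_2\|d_2'\|^2\big]\\&+\frac c{1-c}(w_2-w_1)^T(d_2-d_1).\end{aligned}\tag{2.4}$$

**Proof.** By translation we may take $z=0$. On the right side, the coefficients of $w_2$ and $w_1$ are

$$\frac{-(d_2-cd_1)+c(d_2-d_1)}{1-c}=-d_2,\qquad-cd_1+\frac{c(d_2-cd_1)-c(d_2-d_1)}{1-c}=0.$$

Since $t_1=ct$ and $t_2=(1-c)t$, the remaining terms are

$$-t\big(c^2\|d_1\|^2+2c\,d_1^Td_2'+\|d_2'\|^2\big)=-t\|d_2\|^2.\qquad\square$$

For monotone $S$, the identity says that depths add. A cut of depth $t_1$ for $S$ at $z$, followed by a cut of depth $t_2$ for the shifted operator $S-cd_1$ at $z'$, yields a cut of depth $t_1+t_2$ for $S$ at $z$.

**Lemma 2.5.** *Let $t,\sigma>0$. If $(z-w)^Td\ge t\|d\|^2-E$ and $(z-w)^Tq\ge\|q\|^2/\sigma$, then*

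$$(z-w)^T(d+q)\ge(1/t+\sigma)^{-1}\|d+q\|^2-E.$$

*The condition on $q$ holds in particular for $q=\sigma\Pi(z-w)$.*

**Proof.** Add the two inequalities and use the Cauchy–Schwarz inequality in the form

$$\|d+q\|^2\le(1/t+\sigma)\big(t\|d\|^2+\|q\|^2/\sigma\big).\qquad\square\tag{2.5}$$

## 3 Divergence of the proximal ADM-schemes

Identify $\Re^2$ with $\mathbb C$. For $\xi\in\mathbb C$ and $\omega>0$, consider

$$\mathcal X=\mathcal Y=\mathbb C,\qquad x-y=0,\qquad f(x)=(\xi+i\omega)x,\qquad g(y)=-\xi y.\tag{3.1}$$

Here $f+g$ is skew-symmetric. Assumptions (A1)–(A3) hold with $\kappa=1$ and $\varepsilon_0=0$, and the only solution is $0$. With $\eta=i\omega$ and penalty $\beta>0$, put

$$\mathcal K=\begin{pmatrix}\xi+\eta&0&-1\\0&-\xi&1\\1&-1&0\end{pmatrix},\qquad Z=\begin{pmatrix}0&-\beta&0\\0&\beta&0\\0&0&0\end{pmatrix}.$$

The four schemes of [7], with proximal coefficients $r$ and $s$, compute $\tilde w$ from $w$ by

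$$\mathcal K\tilde w+Z(w-\tilde w)=P(w-\tilde w);\tag{3.2}$$

see Lemmas 3.1, 5.1, 6.1 and 7.1 there. The matrix $P=\operatorname{diag}(P_1,P_2,1/\beta)$ is given in the following table.

| Scheme | Proximal | Version A | Version B | Version C |
|---|---|---|---|---|
| $P_1$ | $r$ | $r-\beta$ | $r-\xi-\eta$ | $r-\beta-\xi-\eta$ |
| $P_2$ | $s+\beta$ | $s$ | $s+\beta+\xi$ | $s+\xi$ |

The direct and combinative update forms are $w^{k+1}=w^k-\alpha_k(w^k-\tilde w^k)$. Both $G$-norm forms reduce here to $w^{k+1}=w^k-\alpha_kG^{-1}P(w^k-\tilde w^k)$.

**Theorem 3.1.** *Fix $L>0$, $\beta>0$ and $r,s>\beta$. Choose one of the four schemes and one update form, with $G=\operatorname{diag}(G_1,G_2,G_3)$ and positive scalars $G_j$. Then there are $\xi,\omega$ with $|\xi|+\omega\le L$, and a starting point, such that $\|u^k\|\to\infty$ on (3.1) for all step lengths $\alpha_k>0$ with $\sum\alpha_k=\infty$. For the proximal scheme with the direct update, $r,s\ge0$ suffices. This includes the classical ADM.*

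**Proof.** Put $Q=\mathcal K-Z+P$. At $\xi=\eta=0$ we have $\det Q=P_2(P_1+\beta)/\beta>0$. So $Q$ is invertible for small $\xi,\eta$, and so is $P$ when $r,s>\beta$. By (3.2), the iteration is

$$w^{k+1}=w^k-\alpha_k\Omega^{-1}\mathcal Kw^k,\qquad\Omega=Q\ \text{ or }\ \Omega=QP^{-1}G.$$

Fix a small $\xi\ne0$ with argument $\pi/4$. At $\eta=0$, the matrix $\mathcal K$ has rank two, with right and left null vectors $\phi=(1,1,\xi)^T$ and $\psi=(1,1,-\xi)^T$. Since $\psi^TZ=0$, we have $\psi^TQ=\psi^TP$. Therefore $\mu=\psi^T\Omega\phi$ equals

$$P_1+P_2-\xi^2/\beta\qquad\text{or}\qquad G_1+G_2-G_3\xi^2.$$

The sum $P_1+P_2$ is real at $\eta=0$, so $\operatorname{Im}\mu<0$ in both cases.

The adjugate of $\mathcal K$ at $\eta=0$ is $c_0\phi\psi^T$ with $c_0\ne0$. Thus the partial derivatives of $\det(\mathcal K-\zeta\Omega)$ with respect to $\eta$ and $\zeta$ at $(0,0)$ are $c_0$ and $-c_0\mu$. By the implicit function theorem, $\Omega^{-1}\mathcal K$ has an eigenvalue $\zeta=\eta/\mu+O(|\eta|^2)$, with an eigenvector close to $\phi$. For $\eta=i\omega$ and small $\omega>0$, its real part is negative. Starting from this eigenvector, we get

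$$\|u^{k+1}\|=|1-\alpha_k\zeta|\,\|u^k\|\ge(1+\alpha_k|\operatorname{Re}\zeta|)\|u^k\|.\qquad\square$$

## 4 Prediction based on the simplified ADM-scheme

### 4.1 Scaling of the problem

Fix an integer $N\ge1$ and put

$$\ell=\max\{1,\ln N\},\qquad p=\lceil104\,\chi\,\ell^{3/2}\rceil,\qquad r=p/4,\qquad\delta=2\chi/p\le\frac1{52\,\ell^{3/2}}.\tag{4.1}$$

Replace $\Phi$ by $\Phi/(4L)$ and $(K,b)$ by $(r/a)(K,b)$. This changes neither $\mathcal D$ nor the solutions of (1.1). A multiplier $\lambda$ of the scaled problem corresponds to the multiplier $(pL/a)\lambda$ of the original one.

In Sections 4 and 5, all symbols refer to the scaled problem. Thus $\Phi$ is $\frac14$-Lipschitz, $\|A\|,\|B\|\le r$, and

$$\tfrac12\operatorname{dist}(u,\mathcal D)\le h(u):=\delta\|Ku-b\|+\varepsilon_0/2,\qquad\forall\,u\in\mathcal U.\tag{4.2}$$

We call

$$S(w)=T(w)+\rho\Pi w-v,$$

where $\rho\ge0$ and $v$ is a constant vector, a *perturbed operator of modulus $\rho$*. Let $\rho>0$, $d_1\in S(w_1)$ and $d_2\in S(w_2)$. Lemma 2.1 and (4.2) give

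$$\begin{aligned}(w_2-w_1)^T(d_2-d_1)&\ge\rho\|u_2-u_1\|^2-\|u_2-u_1\|\big(h(u_1)+h(u_2)\big)\\&\ge-\frac{h(u_1)^2+h(u_2)^2}{2\rho}.\end{aligned}\tag{4.3}$$

The last block of $d_2-d_1$ is $K(u_2-u_1)$, because only $u$ is regularized. Hence

$$h(u_1)\le h(u_2)+\delta\|d_2-d_1\|.\tag{4.4}$$

### 4.2 The ADM step

If $\Phi$ is replaced by a constant, a perturbed operator takes the form

$$S^0(w)=\{(\rho u+n-K^T\lambda,\;Ku-b)-v\mid n\in N_{\mathcal U}(u)\},\qquad v=(v_x,v_y,v_\lambda).\tag{4.5}$$

This operator is monotone. We apply version A of [7] to it, and report the multiplier as it stands between the two projections.

> **ADM step** for $S^0$ at $z=(x,y,\lambda)$. Put $b'=b+v_\lambda$.
>
> 1. Compute $\displaystyle\tilde x=P_{\mathcal X}\Big[\frac{rx+v_x+A^T\big(\lambda-(Ax+By-b')/r\big)}{r+\rho}\Big]$.
> 2. Compute $\tilde\lambda=\lambda-(A\tilde x+By-b')/r$.
> 3. Compute $\displaystyle\tilde y=P_{\mathcal Y}\Big[\frac{ry+v_y+B^T\tilde\lambda}{r+\rho}\Big]$.
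> 4. Return $w=(\tilde x,\tilde y,\tilde\lambda)$ and $d=r(z-w)-\big(A^TA(x-\tilde x)/r,\ 0,\ B(y-\tilde y)\big)$.

The step uses two projections and at most seven matrix-vector products.

**Lemma 4.1.** *The ADM step returns a cut of depth $1/(2r)$ for $S^0$ at $z$.*

**Proof.** The two projections provide the normal vectors

$$\begin{aligned}n_x&=rx+v_x+A^T\tilde\lambda-A^TA(x-\tilde x)/r-(r+\rho)\tilde x\in N_{\mathcal X}(\tilde x),\\n_y&=ry+v_y+B^T\tilde\lambda-(r+\rho)\tilde y\in N_{\mathcal Y}(\tilde y).\end{aligned}$$

Moreover, $A\tilde x+B\tilde y-b'=r(\lambda-\tilde\lambda)-B(y-\tilde y)$. Substitution in (4.5) shows that $d\in S^0(w)$.

Write $d=r(z-w)-q$. Since $\|A\|,\|B\|\le r$, we have $\|q\|\le r\|z-w\|$. Consequently,

$$2r(z-w)^Td-\|d\|^2=r^2\|z-w\|^2-\|q\|^2\ge0.\qquad\square$$

### 4.3 The prediction

As in versions B and C of [7], we now freeze the operator $\Phi$. We keep it frozen for $p$ ADM steps.

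> **Prediction** for a perturbed operator $S$ at $z=(z_u,z_\lambda)$.
>
> 1. Put $\hat u=P_{\mathcal U}(z_u)$. Obtain $S^0$ from $S$ by replacing $\Phi(u)$ with $\Phi(\hat u)+\frac14(u-z_u)$. Set $S_p=S^0$ and $z_p=z$.
> 2. For $j=p,p-1,\dots,1$, let $(w_j,d_j)$ be the result of the ADM step for $S_j$ at $z_j$, and set
> $$S_{j-1}=S_j-\frac{d_j}j,\qquad z_{j-1}=z_j+\frac{w_j-z_j}j-\frac{j-1}{jr}\,d_j.$$
> 3. Return $w=w_1=(u,\lambda)$ and
> $$d=\sum_{j=1}^p\frac{d_j}j+\Big(\Phi(u)-\Phi(\hat u)+\tfrac14(z_u-u),\ 0\Big).$$

**Lemma 4.2.** *The prediction returns a cut of depth $1$ for $S$ at $z$. It evaluates $\Phi$ twice, at points of $\mathcal U$.*

**Proof.** Each $S_j$ has the form (4.5). We claim that $\big(w_1,\sum_{i\le j}d_i/i\big)$ is a cut of depth $j/(2r)$ for $S_j$ at $z_j$. For $j=1$ this is Lemma 4.1.

For $j>1$, apply Lemma 2.4 with $t_1=1/(2r)$, $t_2=(j-1)/(2r)$ and $c=1/j$, taking $(w_j,d_j)$ as the first pair. The point $z'$ in (2.3) is $z_{j-1}$. The three terms on the right of (2.4) are nonnegative by Lemma 4.1, the induction hypothesis and the monotonicity of $S_j$, respectively. This proves the claim.

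Thus $d^0=\sum_jd_j/j$ lies in $S^0(w)$ and gives a cut of depth $p/(2r)=2$. The definition of $S^0$ shows that $d\in S(w)$. Put $q=d-d^0$. Since $u\in\mathcal U$, we have $\|u-\hat u\|\le\|u-z_u\|$, and so

$$\tfrac12(z-w)^Tq-\|q\|^2=\tfrac1{16}\|z_u-u\|^2-\|\Phi(u)-\Phi(\hat u)\|^2\ge0.$$

Lemma 2.5 with $t=2$ and $\sigma=\frac12$ completes the proof. □

## 5 Recursive update form

We now compose predictions by Lemma 2.4. The last term of (2.4) may be negative, and (4.3) controls it only when the operator is regularized. We therefore give a block of $k$ predictions a modulus of order $1/(\ell k)$.

The error of a block is measured by the infeasibility of its output. The second part of a block passes on its error, per prediction, unchanged. The first part contributes with the weight $c^2$. To keep these errors from multiplying across the scales, the first part must be short.

For $1\le k\le N$, define

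$$\gamma_k=1+\frac{\ln k}\ell\in[1,2],\qquad\rho_k=\frac1{2\ell k}.$$

> **Recursive update form** $\mathrm{Cut}(k,S,z)$, for a perturbed operator $S$ of modulus $\rho_k$.
>
> If $k=1$, return the prediction for $S$ at $z$. Otherwise put
> $$k_1=\Big\lceil\frac k{12\ell}\Big\rceil,\qquad k_2=k-k_1,\qquad c=\frac{k_1}k,\qquad\sigma_i=\rho_{k_i}-\rho_k\quad(i=1,2).$$
>
> 1. Compute $(w_1,\hat d_1)=\mathrm{Cut}\big(k_1,\ S+\sigma_1\Pi(\cdot-z),\ z\big)$ and set $d_1=\hat d_1+\sigma_1\Pi(z-w_1)$.
> 2. Set $z'=(1-c)z+cw_1-2c(k_2/\gamma_k)d_1$.
> 3. Compute $(w_2,\hat d_2)=\mathrm{Cut}\big(k_2,\ S-cd_1+\sigma_2\Pi(\cdot-z'),\ z'\big)$ and set $d_2'=\hat d_2+\sigma_2\Pi(z'-w_2)$.
> 4. Return $w_2$ and $d_2=d_2'+cd_1$.

If $k_1=1$, then $c=1/k\le\frac12$. If $k_1\ge2$, then $k>12\ell$ and $c\le1/(12\ell)+1/k$. Hence

$$\frac1{12\ell}\le c\le\frac12\quad\text{always},\qquad c\le\frac1{6\ell}\quad\text{if }k_1\ge2.\tag{5.1}$$

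In particular, $1\le k_1,k_2<k$. The two calls receive operators of moduli $\rho_{k_1}$ and $\rho_{k_2}$, so the recursion is well defined. It makes exactly $k$ predictions. Its depth is $O(\ell^2)$, and each level stores a bounded number of vectors.

**Theorem 5.1.** *Assume (A1) and (A3), with the scaling of Section 4.1. For $1\le k\le N$, the output $(w,d)$ of $\mathrm{Cut}(k,S,z)$ satisfies $d\in S(w)$ and*

$$(z-w)^Td\ge\frac k{\gamma_k}\|d\|^2-kE_k\,h(u)^2,\qquad E_k=16\,\ell\ln k.\tag{5.2}$$

**Proof.** We use induction on $k$. The case $k=1$ is Lemma 4.2. Let $k\ge2$ and write $h_i=h(u_i)$. By the induction hypothesis and the construction, $d_1\in S(w_1)$ and $d_2\in S(w_2)$.

*Step 1: removing the added regularization.* Put $\theta_i=(1-k_i/k)/(2\ell)$, so that $\sigma_i=\theta_i/k_i$. The induction hypothesis and Lemma 2.5 give

$$\begin{aligned}(z-w_1)^Td_1&\ge\tau_1\|d_1\|^2-k_1E_{k_1}h_1^2,\\(z'-w_2)^Td_2'&\ge\tau_2\|d_2'\|^2-k_2E_{k_2}h_2^2,\end{aligned}\qquad\tau_i=\frac{k_i}{\gamma_{k_i}+\theta_i}.$$

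Since $\ln(k/k_i)\ge1-k_i/k$, we have $\gamma_k-\gamma_{k_i}\ge2\theta_i$. Also $k_i\theta_i=kc(1-c)/(2\ell)$ for both values of $i$. Using $\gamma_k\le2$, we obtain

$$\tau_i\ge\frac{k_i}{\gamma_k-\theta_i}\ge\frac{k_i}{\gamma_k}+\frac{k_i\theta_i}{\gamma_k^2}\ge\frac{k_i}{\gamma_k}+\frac{kc(1-c)}{8\ell}.\tag{5.3}$$

*Step 2: composing the two parts.* Apply Lemma 2.4 with $t_i=k_i/\gamma_k$, and put

$$J=\frac1k\Big[(z-w_2)^Td_2-\frac k{\gamma_k}\|d_2\|^2\Big].$$

By (4.3) with $\rho=\rho_k$, and since $c\le\frac12$, the last term of (2.4) is at least $-2c\ell k(h_1^2+h_2^2)$. The first two terms are bounded by Step 1. After division by $k$,

$$J\ge\frac{c^2(1-c)}{8\ell}\|d_1\|^2+\frac c{8\ell}\|d_2'\|^2-\big(c^2E_{k_1}+2c\ell\big)h_1^2-\big(E_{k_2}+2c\ell\big)h_2^2.$$

If $k_1=1$, then $E_{k_1}=0$. Otherwise $E_{k_1}\le16\ell^2$ and $c\le1/(6\ell)$. In both cases $c^2E_{k_1}\le\frac83c\ell$. Therefore

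$$J\ge\frac{c^2}{16\ell}\big(\|d_1\|^2+\|d_2'\|^2\big)-\frac{14}3c\ell\,h_1^2-\big(E_{k_2}+2c\ell\big)h_2^2.\tag{5.4}$$

*Step 3: eliminating $h_1$.* We have $d_2-d_1=d_2'-(1-c)d_1$. Thus (4.4) gives

$$h_1^2\le3h_2^2+3\delta^2\big(\|d_1\|^2+\|d_2'\|^2\big).$$

By (4.1) and (5.1),

$$\delta^2\le\frac1{2704\,\ell^3}\le\frac c{224\,\ell^2},\qquad\text{so}\qquad14c\ell\delta^2\le\frac{c^2}{16\ell}.$$

Substitution in (5.4) leaves $J\ge-(E_{k_2}+16c\ell)h_2^2$. Finally,

$$E_k-E_{k_2}=16\ell\ln\frac1{1-c}\ge16c\ell.$$

Hence $J\ge-E_kh_2^2$, which is (5.2). □

## 6 Complexity of the resulting method

> **Recursive ADM.** Given $u^0$ and $N$:
>
> 1. Scale the problem as in Section 4.1 and put $w^0=(u^0,0)$.
> 2. Compute $(w,\hat d)=\mathrm{Cut}\big(N,\ T+\rho_N\Pi(\cdot-w^0),\ w^0\big)$, with $w=(u,\lambda)$.
> 3. Return $u^N=u$ and $\lambda^N=(pL/a)\lambda$.

**Theorem 6.1.** *Assume (A1)–(A3). Let $R>0$ satisfy*

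$$R\ge\|u^0-u^*\|+\|\Phi(u^*)\|/L\qquad\text{and}\qquad\varepsilon_0\le\frac R{10\,\ell N}.$$

*The recursive ADM uses $2N$ evaluations of $\Phi$, $N\lceil104\chi\ell^{3/2}\rceil$ ADM steps and $N$ further projections onto $\mathcal U$. It returns $u^N\in\mathcal U$ and $\lambda^N$ such that, for the original problem,*

$$\operatorname{dist}\big(K^T\lambda^N-\Phi(u^N),\,N_{\mathcal U}(u^N)\big)\le\frac{16LR}N,\qquad\operatorname{dist}(u^N,\mathcal D)\le\frac RN,\tag{6.1}$$

*and*

$$(u^N-u')^T\Phi(u^N)\le\frac{16LR\,(R+\|u^0-u'\|)}N,\qquad\forall\,u'\in\mathcal D.\tag{6.2}$$

**Proof.** The counts follow from Sections 4 and 5. We work with the scaled problem and write $\rho=\rho_N$, $h=h(u)$ and

$$q=\rho\Pi(w^0-w),\qquad d=\hat d+q\in T(w).$$

Theorem 5.1 gives

$$(w^0-w)^Td\ge\frac N2\|\hat d\|^2+\frac{\|q\|^2}{2\rho}+\frac\rho2\|u^0-u\|^2-16\ell^2Nh^2.$$

Apply (2.5) to the first two terms. Since $2/N+2\rho\le3/N$,

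$$(w^0-w)^Td\ge\frac N3\|d\|^2+\frac\rho2\|u^0-u\|^2-16\ell^2Nh^2.\tag{6.3}$$

Take $w^*$ from Lemma 2.2. In the scaled problem,

$$\|u^0-u^*\|+4\|\Phi(u^*)\|\le R,\qquad\|\lambda^*\|\le2\delta\|\Phi(u^*)\|.$$

Hence $\|w^0-w^*\|\le R$ and $\|\Phi(u^*)\|\le R/4$. By (2.2) and (4.2),

$$(w^0-w)^Td\le R\|d\|+(\|u^0-u\|+R)h+\varepsilon_0R/4.$$

We combine this with (6.3), using $\|u^0-u\|h\le\frac\rho2\|u^0-u\|^2+\ell Nh^2$, and obtain

$$\frac N3\|d\|^2\le R\|d\|+Rh+17\ell^2Nh^2+\varepsilon_0R/4.\tag{6.4}$$

Put $s=N\|d\|/R$ and $\tau=\ell Nh/R$. The last block of $d$ is $Ku-b$, so $h\le\delta\|d\|+\varepsilon_0/2$. Together with (6.4), this gives

$$\tau\le\frac s{52}+\frac1{20},\qquad\frac{s^2}3\le s+\tau+17\tau^2+\frac1{40}.$$

If $s>4$, then $\tau<s/30$, and the last right side is less than

$$s^2\Big(\frac14+\frac1{120}+\frac{17}{900}+\frac1{640}\Big)<\frac{s^2}3,$$

a contradiction. Hence $s\le4$ and $\tau<1/7$. That is,

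$$\|d\|\le\frac{4R}N,\qquad\operatorname{dist}(u,\mathcal D)\le2h\le\frac RN.$$

Multiplying the $u$-block of $d$ by $4L$ undoes the scaling and proves (6.1).

For $u'\in\mathcal D$, put $w'=(u',0)$. The definition of $T$ gives $(u-u')^T\Phi(u)\le(w-w')^Td$. By (6.3),

$$(w-w')^Td\le(w^0-w')^Td+16\ell^2Nh^2\le\frac{4R\|u^0-u'\|}N+\frac{16R^2}{49N}.$$

Multiplication by $4L$ proves (6.2). □

The proof never uses the separable form of $\Phi$, so $f$ and $g$ may both depend on $(x,y)$. When $\varepsilon_0=0$, the method does not need to know $R$.

**Corollary 6.2.** *Assume (A1)–(A3) with $\varepsilon_0=0$, and let $0<\varepsilon\le LR/2$. Then $\operatorname{Err}\le\varepsilon$ is attained with*

$$O\Big(\frac{LR}\varepsilon\Big)\ \text{evaluations of }\Phi\qquad\text{and}\qquad O\Big(\chi\,\frac{LR}\varepsilon\log^{3/2}\frac{LR}\varepsilon\Big)\ \text{products and projections}.$$

**Proof.** By (6.1), $\operatorname{Err}(u^N,\lambda^N)\le17LR/N$. Take $N=\lceil17LR/\varepsilon\rceil$. □

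**Corollary 6.3.** *Let $\mathcal X,\mathcal Y$ be compact, let $\mathcal D\ne\emptyset$, and assume (A1). For every $N$ there is $\kappa_N$ such that the method, run with any $\kappa\ge\kappa_N$, satisfies (6.1) and (6.2) after $2N$ evaluations of $\Phi$. With these choices, the distance from $u^N$ to the solution set of (1.1) tends to zero.*

**Proof.** A solution exists because $\mathcal D$ is compact and convex and $\Phi$ is continuous. Put $\varepsilon_0=R/(10\ell N)$. On the compact set $\{u\in\mathcal U\mid\operatorname{dist}(u,\mathcal D)\ge\varepsilon_0\}$, the function $\|Ku-b\|$ is positive. Hence (A3) holds for some $\kappa_N$, and Theorem 6.1 applies. By (6.1) and (6.2), every cluster point of $\{u^N\}$ solves (1.1). □

This corollary does not require a Lagrange multiplier to exist. The geometry of $\mathcal D$ affects only the number of ADM steps, through $\kappa_N$.

**Remark 6.4.** Suppose that $\Phi$ is monotone on all of $\mathcal U$ and $\varepsilon_0=0$. Then the proofs of The\-orems 5.1 and 6.1 apply with the terms containing $h$ deleted, and $p=\lceil\chi\rceil$ suffices. They give $\|d\|\le3R/N$ and $\operatorname{dist}(u,\mathcal D)\le2\delta\|d\|\le12R/N$. The logarithm in Corollary 6.2 then disappears.

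## 7 Lower bounds

Let $\mathcal X$ and $\mathcal Y$ be whole spaces. A *linear span method* maintains subspaces of $x$-vectors, $y$-vectors and multipliers, initially $\{0\}$, $\{0\}$ and $\operatorname{span}\{b\}$. Using vectors already available, an evaluation adds $f(x)$ and $g(y)$. A product adds one of $Ax$, $By$, $A^T\lambda$ and $B^T\lambda$. The output is taken from these subspaces. The recursive ADM started at $u^0=0$ is such a method.

The following proof uses the standard chain construction (see [15]) and the path-graph argument of [17]. We include it because our error measure is different.

**Theorem 7.1.** *For all integers $j,k\ge1$ there is a problem with monotone affine $f$ and $g$ that satisfies (A1)–(A3) with $L=1$, $\chi=3j$ and $\varepsilon_0=0$, and for which*

$$\|u^*\|+\|\Phi(u^*)\|\le R:=4\sqrt{jk}.$$

*On this problem, every linear span method that uses fewer than $2k$ evaluations, or fewer than $4j(k-1)$ products, has $\operatorname{Err}\ge R/(7k)$.*

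**Proof.** Let $u=(z_1,\dots,z_{3j})$ with $z_i\in\Re^{2k}$. Let $x$ consist of the first $j$ blocks and $y$ of the others. The constraints are $z_i-z_{i+1}=0$. Then $\|K\|\le2$, and the smallest positive singular value of $K$ is $2\sin(\pi/(6j))\ge2/(3j)$. So we may take $a=2$ and $\kappa=3j/2$.

Let $e_\nu$ denote the coordinate vectors. Let $M_1$ and $M_2$ be the sums of $e_\nu e_{\nu+1}^T-e_{\nu+1}e_\nu^T$ over the odd and the even $\nu<2k$, respectively. Define

$$\Phi_i(z_i)=\begin{cases}M_1z_i-e_1,&i\le j,\\0,&j<i\le2j,\\M_2z_i,&i>2j.\end{cases}$$

This operator is monotone and $1$-Lipschitz. The vector $z^*=e_2+e_4+\dots+e_{2k}$ satisfies $(M_1+M_2)z^*=e_1$. Thus $u^*=(z^*,\dots,z^*)$ is a solution, with $\|u^*\|=\sqrt{3jk}$ and $\|\Phi(u^*)\|\le\sqrt{2jk}$.

An evaluation raises the largest nonzero coordinate index by at most one, and a product does not raise it. So coordinate $2k$ requires $2k$ evaluations.

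For $2\le\nu<2k$, coordinate $\nu$ can be created in only one of the two outer groups of blocks until coordinate $\nu+1$ has appeared. Coordinate $\nu+1$ can first be created only in the opposite group. Moving a coordinate between neighboring blocks takes two products, so each of these $2k-2$ crossings takes at least $2j$ products. Under either hypothesis of the theorem, coordinate $2k$ therefore vanishes in every block of the output $u$.

Let $\bar u=(\bar z,\dots,\bar z)$ be the projection of $u$ onto $\mathcal D$. Put $o=e_1+e_3+\dots+e_{2k-1}$ and $\bar o=(o,\dots,o)$. Then $K\bar o=0$, $\|\bar o\|=\sqrt{3jk}$, and

$$\bar o^T(\Phi(\bar u)-K^T\lambda)=j\,o^T\big((M_1+M_2)\bar z-e_1\big)=j\,(e_{2k}^T\bar z-1)=-j.$$

It follows that

$$\operatorname{Err}(u,\lambda)\ge\|\Phi(\bar u)-K^T\lambda\|\ge\sqrt{\frac j{3k}}\ge\frac R{7k}.\qquad\square$$

After scaling, linear span methods thus need order $LR/\varepsilon$ evaluations and order $\chi LR/\varepsilon$ products in the worst case.

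## 8 Conclusions

For Lipschitz structured variational inequalities, decomposition does not require the individual operators to be monotone. Monotonicity on the feasible set is enough, although the usual update forms can fail. Under a linear error bound for the constraints, the recursive update form matches the lower bounds for linear span methods, up to a constant in operator evaluations and a factor $\log^{3/2}(1/\varepsilon)$ in matrix-vector products. We have not optimized the constants. It remains open whether some logarithmic factor is necessary, and whether the same bounds can be reached without knowing $\kappa$.
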